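# Sharp Iteration Bounds for Successive Convex Relaxations of Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ consist of the points of a compact convex set $C_0\subset\mathbb R^n$ that satisfy a finite or infinite system of quadratic inequalities. Kojima and Tunçel proved that their successive semidefinite programming (SDP) and linear programming (LP) relaxations converge to the convex hull of $F$. We determine how many iterations are needed, in the worst case, to enter the convex hull of the points of $C_0$ that violate no inequality by more than $\epsilon$. Suppose that $C_0$ lies in a ball of radius $R$ and that the matrices of the quadratic terms have spectral norm at most $\nu$, and put $\kappa=\nu R^2/\epsilon$. For $n\ge2$ and $\kappa\ge256$, this number is

(a) $\kappa\ln\kappa+O(\kappa)$ for the SDP method with spherical valid inequalities, and also with all quadratic valid inequalities;

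(b) $\Theta(n^2\kappa^2\ln\kappa)$ for both the LP and the SDP method with rank-2 valid inequalities.

The implied constants are absolute. We also bound the number of iterations needed to detect infeasibility and, under a Hölder error bound, find the optimal exponents of convergence in the Hausdorff metric.

**Key words.** successive convex relaxation, lift-and-project, semidefinite programming, nonconvex quadratic optimization, iteration complexity

**AMS subject classifications.** 52A27, 90C20, 90C22, 90C26, 90C34

## 1. Introduction

We are concerned with the problem

$$\text{maximize } c^Tx\quad\text{subject to}\quad x\in F\equiv\{x\in C_0: p(x)\le0\ \ \forall p\in\mathcal P_F\}.\tag{1.1}$$

Here $C_0\subset\mathbb R^n$ is nonempty, compact and convex, and $\mathcal P_F$ is an arbitrary set of quadratic functions. Knowing the optimal value for every $c$ amounts to knowing the convex hull $\operatorname{conv}F$.

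Kojima and Tunçel [6] approximate this hull by extending the lift-and-project procedures of Lovász and Schrijver [10]. Given a convex set $C_k\supseteq F$, they add to $\mathcal P_F$ some quadratic inequalities valid for $C_k$, and let $C_{k+1}$ be the SDP or LP relaxation of the enlarged system. Their main results [6, Theorems 3.1, 3.2 and 7.1] state that $C_k$ decreases to $\operatorname{conv}F$ in three cases: the SDP method with spherical inequalities, the SDP method with rank-2 inequalities, and the LP method with rank-2 inequalities. The proofs are by contradiction. In [6, section 9] they ask for descriptive convergence rates and for a comparison of the SDP and LP methods.

The closest subsequent work is that of Kojima and Takeda [5]. Let $F(\epsilon)$ be the set obtained by replacing $p(x)\le0$ with $p(x)\le\epsilon$ in (1.1). Following their approach, we measure accuracy by the inclusion

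$$C_k\subseteq\operatorname{conv}F(\epsilon).\tag{1.2}$$

They bound the number of iterations from above in terms of $\epsilon$, the diameters of $C_0$ and $F$, and constants measuring the Lipschitz continuity, nonlinearity and nonconvexity of $\mathcal P_F$. Tunçel and Xu [11] carry this analysis over to the discretized methods of [7], at the cost of a constant factor. Finite convergence is studied in [8], and an asymptotic convergence theorem for a different closure is proved in [1]. An instance with sublinear convergence appears in [6, section 8.3], but we know of no earlier matching upper and lower bounds.

This paper supplies such bounds. Let $C_0$ lie in a ball of radius $R$, let the matrices of the quadratic terms have spectral norm at most $\nu$, and put $\kappa=\nu R^2/\epsilon$. For $n\ge2$ and $\kappa\ge256$ we prove the following.

| Method and valid inequalities | (1.2) can fail if $k$ is less than | (1.2) holds if $k$ is at least |
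|---|---|---|
| SDP; spherical, or any larger family | $(\kappa-1)\ln\kappa$ | $\lceil\kappa\rceil(\ln\kappa+10)$ |
| LP or SDP; rank-2 | $n^2\kappa^2\ln\kappa/2500$ | $\lceil n^2\kappa^2\rceil(\ln\kappa+50)$ |

No Lipschitz constant occurs, and neither does the number of constraints. The first row identifies even the leading constant. It shows that, to leading order in the worst case, spherical inequalities are as effective as all quadratic valid inequalities together. The second row shows that rank-2 inequalities lose a factor of order $n^2\kappa$, and that the semidefinite constraint does not recover this loss. Its upper bound needs only the products of linear valid inequalities with $2n$ fixed bounds on the variables.

The upper bounds rest on a contraction theorem, proved by following a pencil of balls that flattens geometrically to a half-space. A two-level argument then turns geometric contraction into the exact inclusion (1.2).

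Section 2 fixes the notation, and section 3 states the methods and the results. Section 4 proves the contraction theorem. Sections 5 and 6 prove the upper and lower bounds, respectively. Section 7 treats the Hausdorff distance and computes the error in the example of [6, section 8.3] exactly.

## 2. Preliminaries

### 2.1. Quadratic valid inequalities

Let $B$ be the closed Euclidean unit ball, $\mathcal S^n$ the space of symmetric matrices with inner product $Q\bullet M=\operatorname{tr}(QM)$, and $\mathcal S^n_+$ the positive semidefinite cone. For a matrix, $\|Q\|$ is the spectral norm. The quadratic term of a quadratic function $p$ is written $x^TQ_px$ with $Q_p\in\mathcal S^n$. After a translation, we assume that $C_0\subseteq RB$ with $R>0$.

For a nonempty set $C$, the following families are taken from [6]:

- $\mathcal P^\sharp(C)$ consists of all quadratic functions that are nonpositive on $C$.
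- $\mathcal P^S(C)$ consists of the members of $\mathcal P^\sharp(C)$ of the form $\|x-d\|^2-\rho$ with $\rho>0$.
- $\mathcal P^2(C)$ consists of the functions $-\ell_1\ell_2$, where $\ell_1,\ell_2$ are affine and nonnegative on $C$.

For $C\subseteq RB$ we also use

$$\mathcal P^\Box(C)\equiv\{-(R\pm x_j)\,\ell(x):\ 1\le j\le n,\ \ell\text{ affine and nonnegative on }C\}\subseteq\mathcal P^2(C).$$

Restricting one factor to a bound on a variable goes back to [10]. Such products are used for continuous problems in [7].

### 2.2. SDP and LP relaxations

Both relaxations replace $xx^T$ by a matrix variable $X$. In terms of $M=X-xx^T$, the linearization of a system $\mathcal P$ is

$$p(x)+Q_p\bullet M\le0\qquad\forall p\in\mathcal P.\tag{2.1}$$

The *LP relaxation* of $\mathcal P$ is the set of $x$ for which (2.1) has a solution $M\in\mathcal S^n$. The *SDP relaxation* requires $M\in\mathcal S^n_+$. We call such an $M$ a *witness* for $x$. Both relaxations are convex, being projections of convex sets in the variables $(x,X)$.

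### 2.3. Accuracy and parameters

For $\eta\ge0$, define

$$g(x)\equiv\max\Big\{0,\sup_{p\in\mathcal P_F}p(x)\Big\},\qquad F(\eta)\equiv\{x\in C_0:g(x)\le\eta\},\qquad H(\eta)\equiv\operatorname{conv}F(\eta).$$

The function $g$ may take the value $+\infty$. The sets $F(\eta)$ and $H(\eta)$ are compact.

From now on, $\nu$ denotes any positive number such that

$$Q_p+\nu I\in\mathcal S^n_+\qquad\forall p\in\mathcal P_F.\tag{2.2}$$

This is weaker than the bound $\|Q_p\|\le\nu$ used in the introduction. For $\epsilon>0$ we put $\kappa\equiv\nu R^2/\epsilon$. Increasing $\nu$, we can always arrange that $\kappa\ge1$.

In [6], the system $\mathcal P_F$ alone describes $F$, which is a special case of (1.1). Conversely, our examples can be put in that form by appending to $\mathcal P_F$ linear inequalities that describe $C_0$. This changes neither $g$ on $C_0$ nor any of our arguments.

## 3. Main results

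We treat the two methods of [6] together.

**Successive SDP (or LP) relaxation method.**

*Step 0.* Start from $C_0$, with $k=0$.

*Step 1.* If $C_k$ is empty, declare all later iterates empty and stop.

*Step 2.* Select $\mathcal P_k\subseteq\mathcal P^\sharp(C_k)$.

*Step 3.* Let $C_{k+1}$ be the SDP (or LP) relaxation of $\mathcal P_F\cup\mathcal P_k$. Increase $k$ by one and return to Step 1.

A sequence produced in this way is called a *run*. The upper bounds concern three kinds of runs.

- The *spherical model* is the SDP method with $\mathcal P_k\supseteq\mathcal P^S(C_k)$ for all $k$.
- The *rank-2 model* is either method with $\mathcal P_k\supseteq\mathcal P^2(C_k)$ for all $k$. Here $\mu>0$ denotes an upper bound, over $p\in\mathcal P_F$, on the sum of the absolute values of the eigenvalues of $Q_p$.
- The *box model* is either method with $\mathcal P_k\supseteq\mathcal P^\Box(C_k)$ for all $k$. Here $\mu>0$ denotes an upper bound, over $p\in\mathcal P_F$, on $\sum_j\|Q_pe_j\|$.

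In the last two models we put $\chi\equiv\mu R^2/\epsilon$. If $\|Q_p\|\le\nu$ for all $p\in\mathcal P_F$, we may take $\mu=n\nu$ in both, so that $\chi=n\kappa$.

**Theorem 3.1.** *Let $\kappa\ge1$. In the spherical model,*

$$\operatorname{conv}F\subseteq C_k\subseteq\operatorname{conv}F(\epsilon)\qquad\text{whenever}\quad k\ge\lceil\kappa\rceil(\ln\kappa+10).$$

*If $F(\epsilon)=\emptyset$, then $C_{\lceil\kappa\rceil}=\emptyset$.*

**Theorem 3.2.** *Let $\kappa\ge1$. In the rank-2 model and in the box model,*

$$\operatorname{conv}F\subseteq C_k\subseteq\operatorname{conv}F(\epsilon)\qquad\text{whenever}\quad k\ge\lceil\chi^2\rceil(\ln\kappa+50).$$

*If $F(\epsilon)=\emptyset$, then $C_{\lceil\chi^2\rceil}=\emptyset$.*

These theorems imply the convergence statements of [6, Theorems 3.1, 3.2 and 7.1]. Indeed, multiplying each member of $\mathcal P_F$ by its own positive constant leaves the iterates unchanged, so we may assume $\|Q_p\|\le1$ for all $p\in\mathcal P_F$. Moreover, $\bigcap_{\epsilon>0}H(\epsilon)=\operatorname{conv}F$ by compactness and Carathéodory's theorem.

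For the lower bounds, call an instance *normalized* if $C_0\subseteq B$ and $\|Q_p\|\le1$ for all $p\in\mathcal P_F$. Call a run of either method a *product run* if $\mathcal P_k\subseteq\mathcal P^2(C_k)$ for all $k$.

**Theorem 3.3.** *Let $n\ge2$, $\kappa>1$ and $\epsilon=1/\kappa$, and let $k\ge0$ be an integer. In each of the following cases there is a normalized instance in $\mathbb R^n$, with $\mathcal P_F$ finite, that has the stated property.*

(i) *If $k<(\kappa-1)\ln\kappa$: every run has $C_k\not\subseteq\operatorname{conv}F(\epsilon)$.*

(ii) *If $\kappa\ge256$ and $k\le n^2\kappa^2\ln\kappa/2500$: every product run has $C_k\not\subseteq\operatorname{conv}F(\epsilon)$.*

(iii) *If $k<\kappa$: $F(\epsilon)=\emptyset$, but every run has $C_k\ne\emptyset$.*

(iv) *If $k<(n-1)^2\kappa^2/2$: $F(\epsilon)=\emptyset$, but every product run has $C_k\ne\emptyset$.*

In particular, the number $\lceil\kappa\rceil$ in Theorem 3.1 is exact for $n\geq 2$.

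When $F\ne\emptyset$, let $d_k\equiv\sup_{x\in C_k}\operatorname{dist}(x,\operatorname{conv}F)$. This is the Hausdorff distance between $C_k$ and $\operatorname{conv}F$. It is also the largest error in the optimal value of (1.1) over all unit vectors $c$. We estimate it under the error bound

$$\operatorname{dist}(x,\operatorname{conv}F)\le\Gamma g(x)^\theta\qquad\forall x\in C_0,\tag{3.1}$$

where $\Gamma>0$ and $0<\theta\le1$. By the Łojasiewicz inequality [2, section 2.6], such a bound holds whenever $F\neq\emptyset$, $\mathcal P_F$ is finite and $C_0$ is semialgebraic.

**Theorem 3.4.** *Assume $F\ne\emptyset$ and (3.1). For every $k\ge1$,*

$$d_k\le3\Gamma\Big(\frac{6\nu R^2}{k}\Big)^{\theta}\quad\text{in the spherical model},$$

$$d_k\le3\Gamma\Big(\frac{6\mu^2R^4}{k}\Big)^{\theta/2}\quad\text{in the rank-2 and box models}.$$

*For each $n\ge2$ and $\theta\in(0,1]$ there is a normalized instance, with $\mathcal P_F$ infinite and $\Gamma=1$, on which every run has $d_k=\Omega(k^{-\theta})$ and every product run has $d_k=\Omega(k^{-\theta/2})$.*

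## 4. Fundamental estimates

In sections 4 and 5 the run belongs to one of the three models. Substituting $Rx$ for $x$ replaces $\nu,\mu$ by $\nu R^2,\mu R^2$ and preserves $\kappa$ and $\chi$. We therefore assume in these two sections that $R=1$.

### 4.1. Monotonicity

The following is essentially [6, Lemma 5.1]. We include a proof because our models are slightly more general.

**Lemma 4.1.** *Each $C_k$ is compact and convex, and $\operatorname{conv}F\subseteq C_{k+1}\subseteq C_k$.*

*Proof.* We use induction, and may assume $C_k\neq\emptyset$. If $F\subseteq C_k$, then $M=0$ is a witness for every point of $F$. Hence the convex set $C_{k+1}$ contains $\operatorname{conv}F$. This part applies to every run.

Let $x\in C_{k+1}$ have witness $M$. In the spherical model, (2.1) and $\operatorname{tr}M\ge0$ show that $x$ lies in every ball containing $C_k$, so $x\in C_k$. The ball $B$ also gives $\operatorname{tr}M\le1$.

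In the other models, add the inequalities (2.1) for $-(1+x_1)\ell$ and $-(1-x_1)\ell$. This gives $\ell(x)\ge0$ for every affine $\ell$ that is nonnegative on $C_k$, so again $x\in C_k$. The products $-(1\pm x_i)(1\pm x_j)$ give $|M_{ij}|\le4$.

In all cases the pairs $(x,M)$ form a closed bounded set, so $C_{k+1}$ is compact. ∎

### 4.2. Constraint violation and depth in a ball

A *ball function* for $C$ is a function $\sigma(y)=\beta+b^Ty-\|y\|^2$ that is nonnegative on $C$. The next lemma says that a point with a large violation can survive an iteration only if it lies well inside every ball containing the current iterate.

**Lemma 4.2.** *Let $\sigma$ be a ball function for $C_k$, and let $x\in C_{k+1}$.*

(i) *In the spherical model, $g(x)\le\nu\sigma(x)$.*

(ii) *In the rank-2 and box models, $g(x)\le\mu\sqrt{\sigma(x)}$.*

Part (i) is the cut used in [6, section 5.3]. Part (ii) starts from the two-point decomposition that underlies the procedures of [10].

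*Proof.* Let $M$ be a witness for $x$, and note that $\sigma(x)\ge0$.

(i) For every $\delta>0$ we have $-\sigma-\delta\in\mathcal P^S(C_k)$. Hence $\operatorname{tr}M\le\sigma(x)$. For $p\in\mathcal P_F$, (2.1) and (2.2) give

$$p(x)\le-Q_p\bullet M\le\nu\operatorname{tr}M\le\nu\sigma(x).$$

(ii) Let $v$ be a unit vector, taken to be a coordinate vector in the box model. Fix $\delta>0$ and put $\alpha_\pm=1+\delta\pm v^Tx>0$. Let $\ell$ be affine with gradient $a$, and nonnegative on $C_k$. The products $-(1\pm v^Ty)\ell(y)$ belong to $\mathcal P_k$, so

$$(1\pm v^Tx)\ell(x)\pm a^TMv\ge0.$$

Since $\ell(x)\ge0$, it follows that $\ell(x\pm Mv/\alpha_\pm)\ge0$. As $\ell$ was arbitrary, both points $y_\pm=x\pm Mv/\alpha_\pm$ lie in $C_k$.

The average of $y_+$ and $y_-$ with weights $\alpha_\pm/(\alpha_++\alpha_-)$ is $x$. Averaging $\sigma$ with the same weights gives

$$0\le\sigma(x)-\frac{\|Mv\|^2}{\alpha_+\alpha_-}.$$

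Now $\alpha_+\alpha_-\le(1+\delta)^2$. Letting $\delta\to0$, we obtain $\|Mv\|^2\le\sigma(x)$.

Given $p\in\mathcal P_F$, let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $Q_p$ in the rank-2 model, and the standard basis in the box model. Then

$$p(x)\le-Q_p\bullet M=-\sum_j(Q_pv_j)^T(Mv_j)\le\sqrt{\sigma(x)}\sum_j\|Q_pv_j\|\le\mu\sqrt{\sigma(x)}.\qquad∎$$

To treat the models together, put $(\Lambda,r)=(\nu,1)$ in the spherical model and $(\Lambda,r)=(\mu,2)$ in the other two. The ball function $1-\|x\|^2$ gives

$$g\le\Lambda\quad\text{on }C_1.\tag{4.1}$$

If $\eta>0$ and $m\ge(\Lambda/\eta)^r$, then every ball function $\sigma$ for $C_k$ satisfies

$$\sigma>1/m\quad\text{on }C_{k+1}\setminus F(\eta).\tag{4.2}$$

### 4.3. Contraction

Reducing a cap geometrically by repeated slicing is a familiar device in Banach space theory; see, for example, [9]. Here we track the slices by balls, which yields the precise rate we need.

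**Theorem 4.3.** *Let $\eta>0$, and let $m\ge(\Lambda/\eta)^r$ be an integer.*

(i) *If $F(\eta)=\emptyset$, then $C_m=\emptyset$.*

(ii) *If $F(\eta)\ne\emptyset$, $0<s\le1$, $i\geq 0$ and $k\ge i+m(1+\ln(1/s))$, then*

$$C_k\subseteq(1-s)H(\eta)+sC_i.$$

*Proof.* (i) Put $\sigma_j(x)=1-j/m-\|x\|^2$. Then $\sigma_0\ge0$ on $C_0$. By (4.2), if $\sigma_j\ge0$ on $C_j$, then $\sigma_{j+1}>0$ on $C_{j+1}$. Since $\sigma_m$ is nowhere positive, $C_m$ is empty.

(ii) We may assume $C_k\ne\emptyset$. Fix $u\in\mathbb R^n$, and let $\phi$ and $\phi_i$ be the maxima of $u^Tx$ over $H(\eta)$ and $C_i$, respectively. The set $(1-s)H(\eta)+sC_i$ is compact and convex, so it suffices to show that

$$u^Tx\le(1-s)\phi+s\phi_i\quad\text{on }C_k.$$

If $\phi_i\le\phi$, this follows from $C_k\subseteq C_i$. Otherwise, put

$$\ell(x)=\frac{u^Tx-\phi}{\phi_i-\phi},\qquad\psi(x)=1-\|x\|^2.$$

Then $\ell\le0$ on $F(\eta)$, $\ell\le1$ on $C_i$, and $0\le\psi\le1$ on $C_0$. We must show that $\ell\le s$ on $C_k$.

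For all $\alpha,\lambda\ge0$ and all $j$,

$$\ell\le\alpha+\lambda\psi\ \text{ on }C_j\quad\Longrightarrow\quad\ell\le\max\{0,\ \alpha+\lambda(\psi-1/m)\}\ \text{ on }C_{j+1}.\tag{4.3}$$

For $\lambda=0$ this follows from monotonicity. For $\lambda>0$, use $\ell\le0$ on $F(\eta)$, and apply (4.2) to the ball function $\psi+(\alpha-\ell)/\lambda$ outside $F(\eta)$.

Start from $\ell\le1+\psi$ on $C_i$, and apply (4.3) repeatedly with $\lambda=1$. This gives $\ell\le1-j/m+\psi$ on $C_{i+j}$ for $0\le j\le m$. In particular, $\ell\le\psi$ on $C_{i+m}$.

Next apply (4.3) repeatedly with $\alpha=0$. Since $\psi-1/m\le(1-1/m)\psi$ on $C_0$, we obtain

$$\ell\le(1-1/m)^j\psi\le e^{-j/m}\quad\text{on }C_{i+m+j}\qquad(j=0,1,\dots).$$

For $j=k-i-m$, the right-hand side is at most $s$. ∎

## 5. Proofs of Theorems 3.1 and 3.2

The statements about $F(\epsilon)=\emptyset$ are cases of Theorem 4.3(i), and $\operatorname{conv}F\subseteq C_k$ is part of Lemma 4.1. It remains to prove (1.2).

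### 5.1. From contraction to inclusion

We apply Theorem 4.3 first at level $\epsilon$ and then, briefly, at level $\epsilon/2$. Working at level $\epsilon/2$ throughout would lose the leading constant.

**Lemma 5.1.** *Let $\kappa\ge1$ and $m=\lceil(\Lambda/\epsilon)^r\rceil$. If $g\le2\nu$ on $C_i$, then $C_k\subseteq H(\epsilon)$ for all $k\ge i+m(\ln\kappa+5+2^{r+1})$.*

*Proof.* At level $\epsilon/2$, Theorem 4.3 applies with the integer $2^rm$. If $F(\epsilon/2)$ is empty, then so is $C_k$. Assume therefore that $F(\epsilon/2)\ne\emptyset$, and put $s=1/(12\kappa)$.

Let $0\le t\le s$, $y\in F(\epsilon/2)$, $z\in C_i$ and $p\in\mathcal P_F$. By (2.2) and $\|y-z\|\le2$,

$$
\begin{aligned}
p((1-t)y+tz)&=(1-t)p(y)+tp(z)-t(1-t)(y-z)^TQ_p(y-z)\\
&\le\epsilon/2+2\nu t+4\nu t\le\epsilon.
\end{aligned}
$$

Thus $(1-t)y+tz\in F(\epsilon)$. Taking convex hulls gives

$$(1-t)H(\epsilon/2)+tC_i\subseteq H(\epsilon)\qquad(0\le t\le s).\tag{5.1}$$

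Let $j=i+\lceil m(1+\ln(12\kappa))\rceil$. Then $j\le i+m(\ln\kappa+5)$, so $k\ge j+2\cdot2^rm$. Since $1+\ln2<2$, two applications of Theorem 4.3 give

$$C_j\subseteq(1-s)H(\epsilon)+sC_i,\qquad C_k\subseteq\tfrac12H(\epsilon/2)+\tfrac12C_j.$$

With $t=s/(1+s)$, these inclusions and (5.1) yield

$$C_k\subseteq\frac{1-s}2H(\epsilon)+\frac{1+s}2\Big((1-t)H(\epsilon/2)+tC_i\Big)\subseteq H(\epsilon).\qquad∎$$

### 5.2. Proof of Theorem 3.1

By (4.1), Lemma 5.1 applies with $i=1$, $r=1$ and $m=\lceil\kappa\rceil$. The theorem follows because $1+m(\ln\kappa+9)\le m(\ln\kappa+10)$. ∎

### 5.3. Proof of Theorem 3.2

Let $m=\lceil\chi^2\rceil$. Now (4.1) gives only $g\le\mu$ on $C_1$, so we first reduce the violation to $2\nu$. The function

$$f(x)=g(x)+\nu(\|x\|^2-1)$$

is convex by (2.2), and $g-\nu\le f\le g$ on $C_0$. In particular, $f\le\mu$ on $C_1$, and $f\le\eta$ on $H(\eta)$ for every $\eta>0$.

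Suppose that $f\le2^{-t}\mu$ on $C_i$ for some integer $t\ge0$. Apply Theorem 4.3 with $\eta=2^{-t}\mu/3$, the integer $9\cdot4^t$, and $s=1/4$. Since $1+\ln4<3$, the set $C_{i+27\cdot4^t}$ is empty or contained in $\frac34H(\eta)+\frac14C_i$. In either case, $f\le2^{-t-1}\mu$ on it.

By induction, $f\le2^{-T}\mu$ on $C_i$ for $i=1+9(4^T-1)$. Take the least integer $T\ge0$ with $2^{-T}\mu\le\nu$. Since $\nu\ge\epsilon$,

$$4^T\le\max\{1,\,4\mu^2/\nu^2\}\le4m.$$

Hence $g\le2\nu$ on $C_{36m}$. Lemma 5.1 with $r=2$ now gives (1.2) for all $k\ge m(\ln\kappa+49)$. ∎

## 6. Proof of Theorem 3.3

We construct positive semidefinite witnesses, so the arguments apply to both methods. Recall that in every run, each $C_k$ is convex and contains $F$.

### 6.1. Two kinds of witnesses

The first construction is the usual moment interpretation of the SDP relaxation.

**Lemma 6.1.** *In any run, let $Z$ be a random vector taking finitely many values, all in $C_j$. If $\mathbb E\,p(Z)\le0$ for all $p\in\mathcal P_F$, then $\mathbb EZ\in C_{j+1}$.*

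*Proof.* Let $M$ be the covariance matrix of $Z$. For every quadratic $p$ we have $p(\mathbb EZ)+Q_p\bullet M=\mathbb E\,p(Z)$. This is nonpositive for all $p\in\mathcal P_F\cup\mathcal P^\sharp(C_j)$. ∎

The second construction shows that the square root in Lemma 4.2(ii) cannot be avoided. It uses the classical hyperbolic rotations of the Lorentz cone. For other uses of Lorentz-positive matrices in quadratic optimization, see [3].

**Lemma 6.2.** *Let $A\in\mathcal S^n$, $\|w\|=1$ and $0\le\tau\le1$. Put*

$$x=\sqrt{1-\tau}\,Aw,\qquad M=A\big(\tau ww^T+\sqrt\tau\,(I-ww^T)\big)A.$$

*Then $M\in\mathcal S^n_+$, and $(x,M)$ satisfies (2.1) for $\mathcal P=\mathcal P^2(C)$ whenever $C\supseteq AB$.*

*Proof.* Clearly $M\in\mathcal S^n_+$. Let $\ell_i(y)=\alpha_i+a_i^Ty$ be nonnegative on $AB$ for $i=1,2$. Then $z_i=(\alpha_i,Aa_i)$ lies in the cone $L=\{(\zeta_0,\zeta):\zeta_0\ge\|\zeta\|\}$. With $\rho=\sqrt{1-\tau}$,

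$$\ell_1(x)\ell_2(x)+a_1^TMa_2=z_1^TYz_2,\qquad Y=\begin{pmatrix}1&\rho w^T\\ \rho w&ww^T+\sqrt\tau\,(I-ww^T)\end{pmatrix}.$$

We need this quantity to be nonnegative. Since $L$ is self-dual, it suffices to show that $YL\subseteq L$.

Write a point of $L$ as $(\zeta_0,\zeta_1w+v)$ with $v\perp w$. Its image under $Y$ is

$$\big(\zeta_0+\rho\zeta_1,\ (\rho\zeta_0+\zeta_1)w+\sqrt\tau\,v\big).$$

The first coordinate is nonnegative, and

$$(\zeta_0+\rho\zeta_1)^2-(\rho\zeta_0+\zeta_1)^2-\tau\|v\|^2=\tau(\zeta_0^2-\zeta_1^2-\|v\|^2)\ge0.\qquad∎$$

### 6.2. Proof of part (i)

By continuity, we can choose $a\in(\epsilon,1)$ with $k\le(1/a-1)\ln(1/a)$. Let

$$C_0=\operatorname{conv}\{e_1,-e_1,e_2\},\qquad\mathcal P_F=\{p_+,p_-\},\qquad p_\pm(x)=a\pm(1-a)x_1-x_1^2.$$

This instance is normalized, and $\pm e_1\in F$. If $x\in F(\epsilon)$, then

$$a+|x_1|(1-a-|x_1|)\le\epsilon<a.$$

Hence $|x_1|>1-a$, and so $x_2\le1-|x_1|<a$. Thus $x_2<a$ throughout $H(\epsilon)$.

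Suppose $he_2\in C_j$. Let $Z$ equal $he_2$ with probability $1-a$, and each of $\pm e_1$ with probability $a/2$. Then $\mathbb E\,p_\pm(Z)=0$, so $(1-a)he_2\in C_{j+1}$ by Lemma 6.1. Consequently $(1-a)^ke_2\in C_k$. This point is not in $H(\epsilon)$, because

$$(1-a)^k\ge\exp\Big(-\frac{ka}{1-a}\Big)\ge a.\qquad∎$$

### 6.3. Proof of part (ii)

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. For $h>0$, define the ellipsoid

$$E(h)\equiv\{(y,t):4\|y\|^2+t^2/h^2\le1\}.$$

**Lemma 6.3.** *Suppose that every $p\in\mathcal P_F$ has quadratic term $-\|y\|^2$, and that $F$ contains $\Sigma=\{(y,0):\|y\|=1\}$. In a product run, suppose that $E(h)\subseteq C_j$ and that $g\le b$ on $E(h)$, where $0<b\le n/13$. Then*

$$E\Big(h\sqrt{1-152\,b^2/n^2}\Big)\subseteq C_{j+1}.$$

*Proof.* Let $A=\operatorname{diag}(\frac12,\dots,\frac12,h)$, so that $E(h)=AB$. Let $\sqrt\tau=32b/(3n)$. Then $4\tau/3\le152\,b^2/n^2<1$.

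For a unit vector $w=(w',w_n)$ with $\|w'\|\le1/2$, take $(x,M)$ from Lemma 6.2. Then $x\in E(h)$. Since $n\ge2$, every $p\in\mathcal P_F$ satisfies

$$-Q_p\bullet M\ge\frac{\sqrt\tau}4\big(n-1-\|w'\|^2\big)\ge\frac{\sqrt\tau}4\cdot\frac{3n}8=b\ge p(x).$$

So $M$ is a witness for $x\in C_{j+1}$. Let $K\subseteq C_{j+1}$ be the convex hull of $\Sigma$ and all these points $x$. The set $K$ is compact; let $\phi$ be its support function.

Fix $u=(u',u_n)\ne0$. The set $\Sigma$ gives $\phi(u)\ge\|u'\|$. We claim that also $\phi(u)\ge\sqrt{1-\tau}\,\|Au\|$. This is clear if $\|u'\|\ge\|Au\|$. Otherwise $w=Au/\|Au\|$ has $\|w'\|<1/2$, and the corresponding point $x$ proves the claim.

Averaging the squares of the two bounds gives

$$
\begin{aligned}
\phi(u)^2&\ge\frac\tau3\|u'\|^2+\Big(1-\frac\tau3\Big)(1-\tau)\Big(\frac{\|u'\|^2}4+h^2u_n^2\Big)\\
&\ge\frac{\|u'\|^2}4+\Big(1-\frac{4\tau}3\Big)h^2u_n^2.
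\end{aligned}
$$

The last expression is the squared support function of $E(h\sqrt{1-4\tau/3})$. That ellipsoid therefore lies in $K$, and it contains the ellipsoid in the statement. ∎

Now let $\kappa\ge256$ and $C_0=B$. Let $D$ be the closed ball of radius $1-2\sqrt\epsilon$ about the origin of $\mathbb R^{n-1}$. Choose a finite set $N\subset D$ such that every point of $D$ is at distance less than $\sqrt\epsilon$ from $N$, and put

$$\mathcal P_F=\{2\epsilon-\|y-z\|^2:z\in N\}.$$

The instance is normalized, $\Sigma\subseteq F$, and $g\le2\epsilon$ everywhere. If $(y,t)\in F(\epsilon)$, then $y\notin D$, so $t^2\le1-\|y\|^2<4\sqrt\epsilon$. Hence $t^2<4\sqrt\epsilon$ throughout $H(\epsilon)$.

Starting from $E(1)\subseteq C_0$, apply Lemma 6.3 repeatedly with $b=2\epsilon$. This gives $E(h)\subseteq C_k$, where

$$h^2=(1-\beta)^k,\qquad\beta=\frac{608}{n^2\kappa^2}<0.003.$$

We have $-\ln(1-\beta)\le\beta/(1-\beta)\le625/(n^2\kappa^2)$. The assumptions on $k$ and $\kappa$ therefore give

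$$h^2\ge\kappa^{-1/4}\ge4\kappa^{-1/2}=4\sqrt\epsilon.$$

Thus $he_n\in C_k\setminus H(\epsilon)$. ∎

### 6.4. Proof of parts (iii) and (iv)

Choose $a>\epsilon$ such that $ka\le1$ in case (iii), and such that $2ka^2\le(n-1)^2$ in case (iv). Let $C_0=B$ and

$$\mathcal P_F=\{a-\|x-z\|^2:z\in N\},$$

where $N$ is finite and the open balls of radius $\sqrt{a-\epsilon}$ about its points cover $B$. Then $F(\epsilon)=\emptyset$. Every pair $(x,M)$ with $\operatorname{tr}M\ge a$ satisfies (2.1) for $\mathcal P_F$.

(iii) Suppose $\rho B\subseteq C_j$ and $\rho^2\ge a$. If $\|x\|^2\le\rho^2-a$, choose a unit vector $v\perp x$. Both points $x\pm\sqrt a\,v$ lie in $\rho B$, so $x\in C_{j+1}$ by Lemma 6.1. By induction, $C_k\supseteq\sqrt{1-ka}\,B$.

(iv) Suppose $\rho B\subseteq C_j$ and $\rho^4\ge2a^2/(n-1)^2$. Apply Lemma 6.2 with $A=\rho I$ and $\sqrt\tau=a/((n-1)\rho^2)$. For every unit vector $w$ we have $\operatorname{tr}M\ge a$. By convexity, $C_{j+1}\supseteq\rho'B$, where

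$$\rho'^4=\rho^4(1-\tau)^2\ge\rho^4-\frac{2a^2}{(n-1)^2}.$$

By induction, $C_k\supseteq(1-2ka^2/(n-1)^2)^{1/4}B$. ∎

## 7. Further discussions on the rate of convergence

### 7.1. Proof of Theorem 3.4

Rescaling changes $d_k$ and $\Gamma$ by the same factor, so we may again assume $R=1$. The function $\operatorname{dist}(\cdot,\operatorname{conv}F)$ is convex. By (3.1), it is at most $\Gamma\eta^\theta$ on $H(\eta)$.

For an integer $m\ge1$, apply Theorem 4.3 with $\eta=\Lambda m^{-1/r}$, $s=e^{-2}$, $i=3m$ and $k=6m$. This gives

$$d_{6m}\le\Gamma\Lambda^\theta m^{-\theta/r}+e^{-2}d_{3m}.$$

Put $a_j=2^{j\theta/r}d_{3\cdot2^j}$. Since $\theta/r\le1$ and $2e^{-2}<1/3$, we have

$$a_{j+1}\le2\Gamma\Lambda^\theta+a_j/3.$$

By (4.1), $a_0\le d_1\le\Gamma\Lambda^\theta$. Hence $a_j\le3\Gamma\Lambda^\theta$ for all $j$.

For $k\ge3$, choose $j$ with $3\cdot2^j\le k<6\cdot2^j$. Monotonicity gives

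$$d_k\le3\Gamma\Lambda^\theta(6/k)^{\theta/r}.$$

For $k=1,2$ this follows from $d_1\le\Gamma\Lambda^\theta$. Both upper bounds are proved.

For the lower bounds, use the notation of section 6.3 and let $C_0=B$. Let $\mathcal P_F$ consist of the functions $\ell(t)-\|y-z\|^2$, where $\|z\|\le1$ and $\ell$ is an affine minorant of the convex function $|t|^{1/\theta}$. Then $g=|t|^{1/\theta}$ on $B$ and $F=\{(y,0):\|y\|\le1\}$. So (3.1) holds with equality for $\Gamma=1$.

In any run, suppose $he_n\in C_j$ with $0<h<1$, and put $a=h^{1/\theta}$. Let $Z$ equal $he_n$ with probability $1-a$, and each of $\pm e_1$ with probability $a/2$. For the constraint indexed by $\ell$ and $z$,

$$\mathbb E\,p(Z)=\ell((1-a)h)-a-\|z\|^2\le0.$$

Thus $(1-a)he_n\in C_{j+1}$. It follows that $d_k\ge v_k^\theta$, where

$$v_0=\tfrac12,\qquad v_{j+1}=v_j(1-v_j)^{1/\theta}.$$

In a product run, Lemma 6.3 with $b=h^{1/\theta}$ similarly gives $d_k\ge v_k^{\theta/2}$, where now

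$$v_0=\tfrac1{169},\qquad v_{j+1}=v_j(1-152\,v_j/n^2)^{1/\theta}.$$

Both recursions have the form $v_{j+1}=v_j(1-\gamma v_j)^{1/\theta}$ with $0<\gamma v_0<1$. The function $((1-\gamma v)^{-1/\theta}-1)/v$ is bounded on $(0,v_0]$, so the increments of $1/v_j$ are bounded. Hence $v_k=\Omega(1/k)$ in both cases. ∎

### 7.2. The exact error in the example of Kojima and Tunçel

The example of [6, section 8.3] has $n=2$, $C_0=2B$, and the three constraint functions

$$\|x\|^2-4,\qquad p_\pm(x)=\pm2x_1-x_1^2+4x_2-x_2^2.$$

Here $\operatorname{conv}F$ is the lower half of $C_0$. Kojima and Tunçel bound the height of the iterates from below by the recursion [6, (8.5)], for $\mathcal P_k=\mathcal P^\sharp(C_k)$. We show that their inequality is an equality, and that spherical inequalities alone attain it.

**Theorem 7.1.** *Let $s_0=1/2$ and $s_{k+1}=s_k+1-1/(4s_k)$. For this example, every run of the spherical model satisfies*

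$$\max\{x_2:x\in C_k\}=1/s_k,$$

*and the maximum is attained at $(0,1/s_k)$. Moreover, $s_k=k-\frac14\ln k+O(1)$.*

*Proof.* Note that $s_1=1$ and $s_{k+1}\ge s_k+1/2$.

The lower bound is that of [6], and Lemma 6.1 gives a short derivation. We have $(0,1/s_0)\in C_0$ and $(\pm2,0)\in F$. If $(0,1/s_k)\in C_k$, give this point probability $s_k/s_{k+1}$, and divide the remaining probability equally between $(\pm2,0)$. Then $\mathbb E\,p_\pm(Z)=0$ and $\mathbb E\|Z\|^2\le4$. Hence $(0,1/s_{k+1})\in C_{k+1}$.

For the upper bound, we show by induction that on $C_k$,

$$x_2\le1/s_k\qquad\text{and}\qquad\sigma_k(x)\equiv4-\|x\|^2-4(s_{k+1}-1)x_2\ge0.$$

Both inequalities hold for $k=0$. Assume them for $k$, and let $x\in C_{k+1}$. The proof of Lemma 4.2(i) does not use $R=1$, and here $\nu=1$. Since $|x_1|\le2$, we get

$$4x_2-x_2^2\le g(x)\le\sigma_k(x).$$

This says that $4s_{k+1}x_2\le4-x_1^2$, so $x_2\le1/s_{k+1}$. If $x_2\ge0$, then

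$$\sigma_{k+1}(x)=(4-x_1^2-4s_{k+1}x_2)+x_2(1/s_{k+1}-x_2)\ge0.$$

If $x_2<0$, then $\sigma_{k+1}(x)\ge4-\|x\|^2\ge0$. This completes the induction.

Finally, $s_k\ge(k+1)/2$ and the recursion give $s_k=k+O(\ln k)$. Hence $1/s_k=1/k+O(k^{-2}\ln k)$, and summing the recursion once more gives the stated expansion. ∎

## 8. Concluding remarks

The three methods shown to converge in [6] fall into two worst-case complexity classes, and the class is determined by the valid inequalities. Spherical inequalities bound the witness $M$ by the value of a ball function. Rank-2 inequalities bound it only by the square root of that value, and Lemma 6.2 shows that this remains so when $M$ is positive semidefinite. This is a worst-case statement. On particular problems the semidefinite constraint can help greatly; see [4, 10] for 0-1 programs.

Our bounds count iterations only. They do not address the cost of an iteration, which in general involves semi-infinite programs.

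We have not determined the leading constant in the rank-2 bound. We also do not know whether the exponent $\theta/2$ in Theorem 3.4 is attained by a single instance with finitely many constraints.
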